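\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assu}{Assumption}
\newtheorem{pb}{Problem}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Db}{\overline{D}}
\newcommand{\Dl}{\overline{D}_{\text{lb}}}
\newcommand{\gl}{\gamma_{\text{lb}}}
\newcommand{\gu}{\gamma_{\text{ub}}}
\newcommand{\Lu}{L_{\text{ub}}}
\newcommand{\qb}{\overline{q}}

\begin{document}

\title{Analyzing Online Status Updates under Random Delay via a Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a sensor that learns when to send status updates over a channel whose delay distribution is unknown. It pays for the Age of Information (AoI) at the receiver and for each sample. Tang, Chen, Sun, Wang and Song proved that, for bounded delays, a Robbins-Monro sampler has optimality gap $\mathcal{O}(\ln K/K)$ over its first $K$ samples, and that its $K$-th policy has expected gap $\mathcal{O}(1/K)$. We give a simpler proof of both bounds. After rescaling, the error of the learned threshold is a random walk with bounded steps that drifts towards the origin, so its second moment grows at most linearly. Completing a square gives both the direction of the drift and the cost of a wrong threshold. The proof is self-contained, needs no density for the delay, and reduces the constants by a factor of at least two.
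\end{abstract}

\section{Introduction}
A remote controller can act well only if its data are recent. The Age of Information (AoI) \cite{kaul} quantifies this by the age of the newest sample that has reached the receiver. When delivery takes a random time and each sample has a price, the sensor must decide how long to pause between transmissions.

For a known delay distribution, this question was studied in \cite{yates,sun}. Sampling as soon as the channel is free can be suboptimal, and the best rule pauses until the age reaches a threshold \cite{sun}. As is usual for ratio objectives \cite{dinkelbach}, the optimum is determined by the root of a scalar equation.

For an unknown distribution, Tang \emph{et al.} \cite{source} track this root by the Robbins-Monro method \cite{rm} and prove the two rates that are the subject of this paper. The journal version \cite{journal} treats the case of free samples and adds a minimax lower bound, and \cite{wiener} obtains analogous results for a Wiener source. Online algorithms for general age penalties are given in \cite{tsai}, and an almost surely convergent gradient method for several queueing models is given in \cite{inoue}.

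The proof in \cite{source} follows Neely's analysis of general renewal systems \cite{neely}, and these two works are the closest to ours. It first derives two inequalities comparing the current policy with an optimal one. It then obtains a contraction for the mean square error by treating overestimates and underestimates separately, and verifies the rate by induction. Finally, it converts the error into cost by a separate calculation for each bound. The existence and form of the optimal policy are used throughout, with proofs omitted by analogy with \cite{sun}. Drift inequalities of the same kind appear in \cite[Lemma~5]{wiener}, which also records that the mean update is decreasing, and in \cite[Proposition~4.1]{solo}.

We keep the algorithm of \cite{source}, and we also pass through the mean square error. The simplifications are the following:
\begin{itemize}
\item We rescale the error so that the step size cancels. What remains is a walk with bounded steps, and only the \emph{sign} of its drift matters. That sign can be read off an explicit formula. This removes the comparison inequalities, the two cases and the contraction recursion.

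\item We bound the cost of a wrong threshold on every sample path, using $\max\{x,y\}^2\leq(x^+)^2+y^2$. Both conclusions of \cite[Theorem~3]{source} follow from this one inequality.
\end{itemize}
The second moment argument for a walk with inward drift is classical: it is the idea behind Blackwell's approachability theorem \cite{blackwell}. Reweighting a stochastic gradient recursion so that it telescopes is also used in \cite{ljsb}. Our contribution is the reduction of the sampling theorem to that argument. No result of the cited papers is assumed below.

\section{Problem Formulation}

\subsection{System Model}
We use the model of \cite{source}. Packet $k\geq1$ is generated at time $S_k$, with $S_1=0$, and is delivered and acknowledged at time $S_k+D_k$. The sensor then pauses for $W_k\geq0$, so that $S_{k+1}=S_k+D_k+W_k$. The delays $D_k$ are independent copies of a random variable $D$.

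\begin{assu}\label{assu}
The delay satisfies $0\leq D\leq B<\infty$. The sensor knows constants $\Dl$ and $M_{\text{ub}}$ such that
\[
0<\Dl\leq\Db:=\E[D],\qquad \E[D^2]\leq M_{\text{ub}}.
\]
\end{assu}

This assumption is in force throughout. It is implied by the hypotheses of \cite[Theorem~3]{source}, which also ask for a density.

\subsection{Age of Information}
Let $i(t)$ count the packets delivered by time $t$, and put $S_0=0$. The AoI is $A(t):=t-S_{i(t)}$.

\subsection{Optimization Problem Formulation}
Let $\F_{k-1}$ be the history at the moment packet $k$ is generated, including any randomization by the sensor. A policy is \emph{causal} if it chooses each pause without access to later delays, so that $D_k$ is independent of $\F_{k-1}$. Each sample costs $C\geq0$.

\begin{pb}\label{pb}
Find a causal policy $\pi^*$ that minimizes
\[
h_\pi:=\limsup_{T\to\infty}\frac{\E\big[\int_0^TA(t)\mathsf{d}t\big]}{T}
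+C\limsup_{T\to\infty}\frac{\E[i(T)]}{T}.
\]
\end{pb}

\section{Problem Resolution}
Subsection~A splits the cost into frames, and Subsection~B identifies the minimum cost. Subsection~C recalls the online algorithm, and Subsection~D states the main theorem.

\subsection{A Renewal-Reward Process Reformulation}
Frame $k$ is the interval $[S_k,S_{k+1})$. Its length is $L_k:=D_k+W_k$, and we set $L_0=0$. For $t$ in frame $k$,
\begin{equation}\label{eq:age}
A(t)=(t-S_k)+L_{k-1}\mathbf{1}\{t<S_k+D_k\}.
\end{equation}
Integrating and adding the price of one sample gives the cost of the frame,
\begin{equation}\label{eq:Y}
Y_k=R_k+L_{k-1}D_k,\qquad R_k:=\tfrac12L_k^2+C.
\end{equation}

\begin{definition}
Frame $k$ \emph{uses threshold} $\gamma$ if $W_k=(\gamma-D_k)^+$, that is, if $L_k=\max\{D_k,\gamma\}$. The policy that uses threshold $\gamma$ in every frame is written $\pi[\gamma]$.
\end{definition}

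\subsection{Optimal Offline Policy}
Define
\begin{equation}\label{eq:q}
q(\gamma,d):=C+\tfrac12\big((d-\gamma)^+\big)^2-\tfrac12\gamma^2
\end{equation}
and $\qb(\gamma):=\E[q(\gamma,D)]$.

\begin{lemma}\label{lem:root}
The function $\qb(\gamma)+\Dl\gamma$ is nonincreasing. The function $\qb$ has a unique zero $\gamma^*$, and
\[
\gl:=\tfrac12\Dl\leq\gamma^*\leq\frac{\frac12M_{\text{ub}}+C}{\Dl}=:\gu.
\]
\end{lemma}

Appendix~\ref{pf:root} contains the proof.

\begin{lemma}\label{lem:square}
\begin{subequations}
For any choice of $W_k\geq0$,
\begin{equation}
R_k-\gamma^*L_k\geq q(\gamma^*,D_k).\label{eq:lower}
\end{equation}
If frame $k$ uses threshold $\gamma$, then
\begin{align}
R_k-\gamma L_k&=q(\gamma,D_k),\label{eq:step}\\
R_k-\gamma^*L_k&\leq q(\gamma^*,D_k)+\tfrac12(\gamma-\gamma^*)^2.\label{eq:upper}
\end{align}
\end{subequations}
\end{lemma}
\begin{IEEEproof}
For every real $\theta$,
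\[
R_k-\theta L_k=C+\tfrac12(L_k-\theta)^2-\tfrac12\theta^2.
\]
Thus \eqref{eq:lower} follows from $L_k\geq D_k$, and \eqref{eq:step} from $L_k-\gamma=(D_k-\gamma)^+$. For \eqref{eq:upper}, apply $\max\{x,y\}^2\leq(x^+)^2+y^2$ with $x=D_k-\gamma^*$ and $y=\gamma-\gamma^*$.
\end{IEEEproof}

The right side of \eqref{eq:lower} has mean zero, and threshold $\gamma^*$ achieves equality. This leads to the known offline solution \cite{sun,source}.

\begin{theorem}\label{thm:offline}
For $\gamma\geq0$ and $L=\max\{D,\gamma\}$,
\begin{equation}\label{eq:ratio}
h_{\pi[\gamma]}=\frac{\E[\frac12L^2+C]}{\E[L]}+\Db.
\end{equation}
The policy $\pi[\gamma^*]$ solves Problem~\ref{pb}, and $h_{\pi^*}=\gamma^*+\Db$.
\end{theorem}

This theorem only identifies the costs to be compared. For completeness, Appendix~\ref{pf:offline} proves it, including optimality among all causal policies.

\subsection{The Online Algorithm}
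The algorithm of \cite{source} starts from $\gamma_1\in[\gl,\gu]$, chosen independently of the delays. In frame $k$ it takes two steps:
\begin{itemize}
\item It uses threshold $\gamma_k$ and records $L_k$ and $R_k$.
\item It sets
\begin{equation}\label{eq:update}
\gamma_{k+1}=\big[\gamma_k+\eta_k(R_k-\gamma_kL_k)\big]_{\gl}^{\gu},
\end{equation}
where the bracket denotes the nearest point of $[\gl,\gu]$. The step sizes are $\eta_1=1/(2\Dl)$ and $\eta_k=1/((k+2)\Dl)$ for $k\geq2$.
\end{itemize}
Our proof does not use the value of $\eta_1$, so it also applies if the first update is skipped.

\subsection{Theoretic Analysis}
There are two measures of performance. The first is the average cost of the first $K$ frames,
\[
\overline{h}_K:=\frac{\E[\sum_{k=1}^KY_k]}{\E[\sum_{k=1}^KL_k]}.
\]
The second is the long-run cost of $\pi_K:=\pi[\gamma_K]$, the policy obtained by freezing the $K$-th threshold.

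\begin{theorem}\label{thm:main}
Let $\Lu:=B+\gu$ and $G:=\frac12\Lu^2+C$. For every $K\geq1$,
\begin{subequations}
\begin{align}
\overline{h}_K-h_{\pi^*}&\leq\frac{G^2}{2\Db\,\Dl^2}\times\frac{\ln(K+1)}{K},\label{eq:main1}\\
\E[h_{\pi_K}-h_{\pi^*}]&\leq\frac{G^2}{2\Db\,\Dl^2}\times\frac{1}{K+1}.\label{eq:main2}
\end{align}
\end{subequations}
\end{theorem}

Appendix~\ref{pf:main} contains the proof. Since $G\leq\Lu^2+C$ and $\ln(K+1)\leq1+\ln K$, the right sides are at most half of
\[
\frac{(\Lu^2+C)^2}{\Db\,\Dl^2}\cdot\frac{1+\ln K}{K}
\quad\text{and}\quad
\frac{(\Lu^2+C)^2}{\Db\,\Dl^2}\cdot\frac1K,
\]
respectively. These are the two bounds of \cite[Theorem~3]{source}.

\section{Conclusions}
The convergence rates of the online sampler rest on two facts. Its rescaled error drifts towards the origin with bounded steps, and a threshold error $e$ adds at most $e^2/2$ to the excess cost $R_k-\gamma^*L_k$ of a frame. Both facts come from completing the square in the frame cost. The algorithm is unchanged, so we refer to \cite{source} for simulations.

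\appendices
\section{Proof of Lemma~\ref{lem:root}}\label{pf:root}
\begin{IEEEproof}
Substituting $(x^+)^2=x^2-((-x)^+)^2$ into \eqref{eq:q} gives
\[
\qb(\gamma)=C+\tfrac12\E[D^2]-\Db\gamma-\tfrac12\E\big[((\gamma-D)^+)^2\big].
\]
As $\Db\geq\Dl>0$, this formula shows that $\qb(\gamma)+\Dl\gamma$ is nonincreasing, that $\qb$ is continuous and strictly decreasing, and that $\qb(\gu)\leq0$. Also $\E[(D-\gl)^+]\geq\Db-\gl\geq\gl$, so \eqref{eq:q} and Jensen's inequality give $\qb(\gl)\geq0$. Hence $\qb$ has exactly one zero, and it lies in $[\gl,\gu]$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:offline}}\label{pf:offline}
\begin{IEEEproof}
Fix a causal policy, and let $N$ count the samples taken in $[0,T]$. The event $\{N\geq k\}=\{S_k\leq T\}$ belongs to $\F_{k-1}$. By Markov's inequality its probability is at most $e^T(\E[e^{-D}])^{k-1}$, so $\E[N]<\infty$. Taking expectations term by term, as in Wald's identity, gives for bounded $f$
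\begin{equation}\label{eq:wald}
\begin{aligned}
\E\Big[\sum\nolimits_{k\leq N}f(D_k)\Big]&=\E[N]\,\E[f(D)],\\
\E\Big[\sum\nolimits_{k\leq N}L_{k-1}D_k\Big]&=\Db\,\E[S_N].
\end{aligned}
\end{equation}

Under $\pi[\gamma]$ the frames have bounded length. Hence $\E[S_N]$ and $\E[S_{N+1}]=\E[N]\E[L]$ both equal $T+\mathcal{O}(1)$. By \eqref{eq:age} and \eqref{eq:wald},
\[
\E\Big[\int_0^TA(t)\mathsf{d}t\Big]=\tfrac12\E[N]\E[L^2]+\Db T+\mathcal{O}(1).
\]
Together with $|i(T)-N|\leq1$, this proves \eqref{eq:ratio}. By \eqref{eq:step} and $\qb(\gamma^*)=0$, the cost of $\pi[\gamma^*]$ is therefore $h:=\gamma^*+\Db$.

Under any causal policy, the first $N$ packets arrive by time $T+B$. So \eqref{eq:age} gives
\begin{multline*}
\int_0^{T+B}A(t)\mathsf{d}t+C\,i(T+B)\\
\geq\sum_{k<N}R_k+\tfrac12(T-S_N)^2+\sum_{k\leq N}L_{k-1}D_k.
\end{multline*}
Apply \eqref{eq:lower} to the first term and $\frac12x^2\geq hx-\frac12h^2$ to the second. By \eqref{eq:wald} with $f=q(\gamma^*,\cdot)$, the right side has mean at least
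\[
hT-\tfrac12h^2-\E[q(\gamma^*,D_N)]=hT+\mathcal{O}(1).
\]
Dividing by $T+B$ and letting $T\to\infty$ yields $h_\pi\geq h$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{pf:main}
\begin{IEEEproof}
Write $e_k:=\gamma_k-\gamma^*$, and define the position and the step of a walk by
\[
U_k:=(k+1)\Dl e_k,\qquad Z_k:=q(\gamma_k,D_k)+\Dl e_k.
\]
The projection in \eqref{eq:update} cannot increase the distance to $\gamma^*\in[\gl,\gu]$, so \eqref{eq:step} gives $|e_{k+1}|\leq|e_k+\eta_kq(\gamma_k,D_k)|$. Multiplying by $(k+2)\Dl$, we obtain
\[
|U_{k+1}|\leq|U_k+Z_k|,\qquad k\geq2.
\]
The steps are bounded: since $\Dl|e_k|\leq B\gu$, \eqref{eq:q} gives
\[
|Z_k|\leq C+\tfrac12B^2+\tfrac12\gu^2+B\gu=G.
\]
The drift points towards the origin: by Lemma~\ref{lem:root},
\[
\E[Z_k|\F_{k-1}]=\qb(\gamma_k)+\Dl(\gamma_k-\gamma^*)
\]
is a nonincreasing function of $\gamma_k$ that vanishes at $\gamma^*$. Hence $\E[U_kZ_k]\leq0$, and
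\[
\E[U_{k+1}^2]\leq\E[U_k^2]+G^2,\qquad k\geq2.
\]
For $k=1,2$ we have $U_k^2\leq(k+1)G^2$, because $\Dl|e_k|\leq B\gu\leq G/2$. Adding up the increments gives $\E[U_k^2]\leq(k+1)G^2$ for all $k\geq1$.

Now let $\rho_k:=\E[R_k-\gamma^*L_k|\F_{k-1}]$. By \eqref{eq:upper} and $\qb(\gamma^*)=0$,
\begin{equation}\label{eq:rho}
\rho_k\leq\tfrac12e_k^2,\qquad\text{where}\quad
\E[e_k^2]\leq\frac{G^2}{(k+1)\Dl^2}.
\end{equation}

\textit{Proof of \eqref{eq:main1}}: By \eqref{eq:Y}, $\E[Y_k]=\E[R_k]+\Db\,\E[L_{k-1}]$. Using $h_{\pi^*}=\gamma^*+\Db$, $L_0=0$ and $L_k\geq D_k$, we get
\[
\overline{h}_K-h_{\pi^*}
\leq\frac{\sum_{k=1}^K\E[\rho_k]}{\sum_{k=1}^K\E[L_k]}
\leq\frac{\sum_{k=1}^K\E[e_k^2]}{2K\Db}.
\]
The claim follows from \eqref{eq:rho} and $\sum_{k=1}^K\frac1{k+1}\leq\ln(K+1)$.

\textit{Proof of \eqref{eq:main2}}: Since $D_K$ is independent of $\F_{K-1}$, \eqref{eq:ratio} gives
\[
h_{\pi_K}-h_{\pi^*}=\frac{\rho_K}{\E[L_K|\F_{K-1}]}\leq\frac{e_K^2}{2\Db}.
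\]
Take expectations and apply \eqref{eq:rho}.
\end{IEEEproof}

\end{document}
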